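# CERTIFYING GENERALIZATION WITHOUT TRAINING FIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under benign misfitting, every accurate predictor in the span of the training data has large training loss, so no bound that adds a complexity term to training loss can explain its accuracy. We give an explanation that applies to every kernel and every data distribution. Subtract from each training prediction a multiple of that example's own coefficient. The resulting loss tracks test loss uniformly over the whole training span, with an error bar that measures how far the observed Gram matrix is from diagonal plus low rank. This holds for standard bounded Lipschitz losses, with no assumption on the distribution or the learning algorithm. We then prove a converse. If the kernel has a finite second moment, then at most sample sizes on a logarithmic scale, one efficiently computable error bar is small for *every* accurate span predictor with polynomially bounded coefficients. Under a small-ball condition, which every centered Gaussian regression problem satisfies, this determines squared test risk up to a constant factor and a polynomially small remainder. Two examples show that neither the exceptional sample sizes nor the restriction on coefficients can be removed.

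## 1 WHY TRAINING FIT NEEDS A REPLACEMENT

Can the training data tell us whether a predictor built from them will generalize? The classical answer is to add a complexity term to the training loss. Benign overfitting strains this answer, because training loss can be zero while test loss is at the noise level (Bartlett et al., 2020). Benign misfitting breaks it (Ranade & Sahai, 2026; Anonymous, 2026). In spiked Gaussian regression, there are sample sizes at which accurate linear combinations of the training inputs exist, yet all of them have diverging training loss. We call such combinations *span predictors*. No bound that increases with norm and training loss can certify the accurate ones (Anonymous, 2026, Appendix G). What observable property accounts for their accuracy?

There are good reasons to doubt that the question has a general answer. Uniform convergence of training loss can fail even over the predictors that an algorithm typically returns (Nagarajan & Kolter, 2019). Bounds computed from the returned predictor alone can be forced to be loose for minimum-norm interpolation (Bartlett & Long, 2021). Even bounds that also read the training data cannot be tight for all algorithms and distributions in overparameterized problems (Gastpar et al., 2024). The sharp positive results restrict the distribution, the algorithm, or both (Jacot et al., 2020; Koehler et al., 2021; Misiakiewicz & Saeed, 2024). A validation set measures accuracy, but only for predictors chosen without it.

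The misfitting examples suggest where to look. With $d_0$ nuisance directions, the prediction on training example $i$ contains a term of about $d_0\alpha_i$, where $\alpha_i$ is that example's own coefficient. A fresh input produces no such *self-interaction*. We therefore subtract $\tau_i\alpha_i$ from the $i$th training prediction. The concern is that $n$ corrections chosen from the data could make any predictor look good. Theorem 1 shows that the Gram matrix itself says which corrections are legitimate. If subtracting $\operatorname{diag}\tau$ leaves it close to low rank, then the corrected training loss is close to test loss, for all span predictors at once.

Our main result is that this explanation is essentially complete. For any square-integrable kernel, outside a small fraction of the dyadic ranges of sample sizes, an explicit error bar is at most a constant times the root excess risk, plus small remainders (Theorem 3). This holds simultaneously over the span. It therefore covers ridge with either sign, interpolation, and zero-initialized gradient methods with any scalar step sizes, momentum, and number of epochs. It even covers coefficients chosen with knowledge of the distribution. Corollary 4 turns the result into a constant-factor estimate of squared test risk.

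The results concern a fixed kernel, and the distribution-free constant in Theorem 3 is too large for numerical use. In the spiked model the constant is absolute and there are no exceptional sample sizes in the misfitting range (Section 4). In general, some exceptions are unavoidable (Section 5).

The proofs use ghost-sample symmetrization (Vapnik & Chervonenkis, 1971) in the data-dependent form of Shawe-Taylor et al. (1998). Diagonal-plus-low-rank Gram matrices are familiar from high-dimensional kernel models (El Karoui, 2010; Mei et al., 2022). Here that structure is checked on the sample instead of being derived from a model. Appendix C discusses these relationships.

## 2 REMOVING SELF-INTERACTION RESTORES UNIFORM CONVERGENCE

The training data are $n$ independent pairs $z_i=(x_i,y_i)$ from a distribution $P$, with inputs in any measurable space and real labels. A *kernel* is any measurable real function $k(x,x')$. It need not be symmetric, positive, or bounded. The Gram matrix and the span predictors are

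$$K_{ij}=k(x_i,x_j),\qquad f_\alpha(x)=\sum_{j=1}^n\alpha_jk(x,x_j),\qquad \alpha\in\mathbb R^n. \tag{1}$$

Linear regression is the case $k(x,x')=x^\top x'$.

A measurable loss $\ell(\hat y,y)\in[0,1]$ is *admissible* if it is 1-Lipschitz in $\hat y$ and its sublevel sets in $\hat y$ are intervals. Examples are the clipped absolute loss $\min\{1,|\hat y-y|\}$, the clipped squared loss $\frac12\min\{1,(\hat y-y)^2\}$, and the ramp loss for binary labels.

For later use, we allow an offset $v$ from a fixed finite-dimensional space $V$ of measurable functions of $z=(x,y)$. We omit $v$ when it is zero. The test loss and the *corrected training loss* are

$$\mathcal R(\alpha,v)=\mathbb E_{\rm test}\,\ell\big(f_\alpha(x)+v(z),y\big),\qquad L_\tau(\alpha,v)=\frac1n\sum_{i=1}^n\ell\big(f_\alpha(x_i)+v(z_i)-\tau_i\alpha_i,\;y_i\big). \tag{2}$$

Write $\sigma_{r+1}(G)$ for the $(r+1)$st singular value of $G$, which is its operator-norm distance from the matrices of rank at most $r$. Write $\|\alpha\|_{-r}$ for the Euclidean norm of $\alpha$ after deleting its $r$ entries of largest magnitude. The letters $C,C_0,C_1$ denote absolute constants.

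**Theorem 1** (The corrected loss converges uniformly over the span). *Fix any distribution, kernel, admissible loss, offset space $V$, and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\alpha,\tau\in\mathbb R^n$, all $v\in V$, and all integers $r$ with $\max\{1,\dim V\}\le r\le n$,*

$$|\mathcal R(\alpha,v)-L_\tau(\alpha,v)|\le C_0\left[\frac{\sigma_{r+1}(K-\operatorname{diag}\tau)\,\|\alpha\|_{-r}}{\sqrt n}+\Lambda_r\right], \tag{3}$$

*where $\Lambda_r^2=[\,r\log(en/r)+\log^2(en/\delta)\,]/n$.*

Everything in (3) except $\mathcal R$ is observed. The first term vanishes if $\tau=0$ and $K$ has rank $r$, which gives a dimension bound. It also vanishes if $\alpha$ is $r$-sparse, which gives a sample-compression bound. Unlike a norm bound, (3) pays nothing for large diagonal entries of $K$, because $\tau$ can absorb them.

### 2.1 The training Gram matrix cannot look much simpler than a larger one

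To compare training predictions with fresh ones, we must extend the observed decomposition of $K$ to unseen inputs. For a square matrix $G$, define

$$\omega_r(G)=\inf_\tau\sigma_{r+1}(G-\operatorname{diag}\tau).$$

**Lemma 2** (Structure extends from a random submatrix). *Let $G$ be any $N\times N$ matrix, and let $S\subset[N]$ be a uniformly random set of size $n$, where $3N/4\le n<N$. Fix $r$ and $\delta\in(0,1)$, and put $h=\lceil7\log((N+1)/\delta)\rceil$. With probability at least $1-\delta$,*

$$\omega_{6r+2h}(G)\le4\,\omega_r(G_{SS}).$$

*Proof.* Put $w=\omega_{6r+2h}(G)/4$, and let $\mathcal F$ be the family of $n$-sets with $\omega_r(G_{SS})<w$. Suppose that $\mathcal F$ has probability greater than $\delta$. Now select indices independently with probability $\pi=n/N\ge3/4$. Since $n$ is a mode of the resulting size, $\mathcal F$ has probability at least $\delta/(N+1)$ under this product law.

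We construct $S_1,S_2,S_3\in\mathcal F$ so that all but $h$ indices belong to at least two of them. Decide memberships one index at a time. Let $\mu_a$ be the conditional probability of $\mathcal F$ given the decisions made so far for $S_a$. Including the next index multiplies $\mu_a$ by some factor $1-u_a$. Excluding it then multiplies $\mu_a$ by $1+u_a\pi/(1-\pi)$, where $\pi/(1-\pi)\ge3$. Put $u=\max_au_a$.

- If $u\le0$, include the index in all three sets. The product $\mu_1\mu_2\mu_3$ does not decrease.
- If $0<u\le1/5$, exclude it from one set attaining the maximum and include it in the other two. The product is multiplied by at least $(1+3u)(1-u)^2=1+u(1-5u)+3u^3\ge1$.
- If $u>1/5$, call the index exceptional and choose the larger factor for each set. The product is multiplied by at least $8/5$.

The product starts at no less than $(\delta/(N+1))^3$ and never exceeds one. Since $3/\log(8/5)<7$, at most $h$ indices are exceptional. At the end, each $\mu_a$ is positive and belongs to $\{0,1\}$, so each $S_a\in\mathcal F$.

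Partition the other indices into $I_1,I_2,I_3$ so that $I_a$ lies in both sets $S_{a'}$ with $a'\ne a$. Let $G[I]$ denote $G$ with all entries outside $I\times I$ set to zero. Then

$$G[I_1\cup I_2\cup I_3]=\sum_{a<a'}G[I_a\cup I_{a'}]-\sum_aG[I_a].$$

Each of the six index sets on the right lies in a member of $\mathcal F$. So each of the six matrices is a diagonal matrix, plus a matrix of rank at most $r$, plus a remainder of norm below $w$ on the same block. The last three remainders occupy disjoint diagonal blocks, so the total remainder has norm below $4w$. Restoring the exceptional rows and columns adds rank at most $2h$. Hence $\omega_{6r+2h}(G)<4w$, a contradiction. □

*Proof of Theorem 1.* We may assume $n\ge3$. Add a ghost sample of size $n'=\lfloor n/3\rfloor\ge n/5$, and put $N=n+n'$. Equivalently, draw $N$ pairs first and then split them at random into a training set $S$ and a ghost set $S'$. Condition on the pairs and let $G$ be their Gram matrix, so that $K=G_{SS}$.

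*Step 1: a decomposition that does not depend on the split.* Fix $\eta>0$ and put $h=\lceil7\log(4n(N+1)/\delta)\rceil$. For each $r$, put $r'=6r+2h$ and choose, before splitting,

$$G=\operatorname{diag}\tau^G+B+E,\qquad \operatorname{rank}B\le r',\qquad\|E\|_{\rm op}\le\omega_{r'}(G)+\eta.$$

By Lemma 2 and a union bound, with probability at least $1-\delta/4$, all $r$ and $\tau$ satisfy

$$\|E\|_{\rm op}\le4w,\qquad\text{where } w=\sigma_{r+1}(K-\operatorname{diag}\tau)+\eta.$$

On this event the two corrections nearly agree. Indeed,

$$\operatorname{diag}(\tau^G_S-\tau)=(K-\operatorname{diag}\tau)-B_{SS}-E_{SS}$$

is within $5w$ of a matrix of rank $r+r'$. So $|\tau^G_i-\tau_i|\le5w$ for all but $r+r'$ indices $i\in S$.

*Step 2: corrected predictions lie near a few subspaces.* Extend $\alpha$ and $\tau$ by zero to $[N]$, and identify $v$ with its vector of values. Let $\alpha'$ be $\alpha$ with its $r$ largest entries in magnitude set to zero. With $\circ$ denoting the entrywise product, the vector of corrected training predictions and ghost predictions is

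$$v+G\alpha-\tau\circ\alpha=\underbrace{v+G(\alpha-\alpha')+B\alpha'}_{q}+E\alpha'+(\tau^G-\tau)\circ\alpha'-\tau\circ(\alpha-\alpha').$$

Outside at most $D=2r+r'$ training indices, this vector is within Euclidean distance $9w\|\alpha\|_{-r}$ of $q$. The vector $q$ lies in one of $\binom Nr$ subspaces of dimension at most $D$, and these subspaces do not depend on the split.

*Step 3: comparison with the ghost sample.* If $D>N$, then $\Lambda_r$ exceeds an absolute constant and (4) below is trivial. Otherwise, approximate $\ell$ to within $1/n$ by $n^{-1}\sum_{a=1}^n\mathbf 1\{\ell>a/n\}$. Apply the sampling bound of Lemma A.1 to each pair $(r,a)$, with failure probability $\delta/(4n^2)$. With probability at least $1-\delta/4$, the averages of $\ell(q_i,y_i)$ over $S$ and $S'$ then differ by at most $C\Lambda_r$, for every $r$ and every such $q$.

Let $L_{\rm ghost}$ be the average loss on $S'$. The Lipschitz property, Cauchy–Schwarz, and $D/n\le C\Lambda_r$ now give

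$$|L_{\rm ghost}(\alpha,v)-L_\tau(\alpha,v)|\le C_1\big[w\|\alpha\|_{-r}/\sqrt n+\Lambda_r\big] \tag{4}$$

for all parameters, with probability at least $1-\delta/2$.

*Step 4: removing the ghost sample.* Put $C_0=C_1+\sqrt5$. Suppose the training data admit a violation of (3) with $w$ in place of $\sigma_{r+1}$. By continuity, we can measurably select one with rational coordinates. Chebyshev's inequality puts its ghost loss within $1/\sqrt{n'}\le\sqrt5\,\Lambda_r$ of its test loss with conditional probability at least $3/4$. In that case (4) fails. So a violation exists with probability at most $(4/3)(\delta/2)\le\delta$. Letting $\eta$ decrease to zero proves (3). □

## 3 WHICH PREDICTORS ARE CERTIFIED? THE ACCURATE ONES, AT MOST SAMPLE SIZES

Theorem 1 could conceivably miss predictors whose accuracy comes from delicate cancellation among large coefficients. We show that such cancellation can hide from the training data only at a few scales of sample size. Different inputs can require coefficients of very different sizes, so the certificate first rescales them.

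The construction uses an exponent $A\ge1$, an integer $b\ge1$, and a number $\lambda\ge4$. For $t\ge0$, put $m_t=\lfloor2^{t-b}\rfloor$ and

$$\rho_t(x)=4^{-At}+2^{-t}\min_{c\in\mathbb R^{m_t}}\sum_{m_t<i\le2^{t+1}}\Big(k(x_i,x)-\sum_{a\le m_t}c_ak(x_i,x_a)\Big)^2,\qquad \bar\rho_t=\sum_{j=0}^t\lambda^{j-t}\rho_j. \tag{5}$$

Thus $\rho_t(x)$ measures the part of $k(\cdot,x)$ that the first $m_t$ inputs cannot reproduce. Including earlier scales in $\bar\rho_t$ guards against underestimating it.

Say that $n$ is in *range $t$* when $2^t\le n<2^{t+1}$. For such an $n$, with $t>b$, define

$$m=2^{t-b},\qquad S=\{m+1,\dots,n\},\qquad r=\lceil2^{-b/3}n\rceil,\qquad s(x)^2=\bar\rho_{t-b-1}(x),\qquad s_j=s(x_j).$$

Call the first $m$ inputs *landmarks*. The positive function $s$ depends only on them. They are not held out, and the predictor may use all $n$ pairs in any way.

For each $j\in S$, regress column $j$ of $K$ on the landmark columns, using the rows in $S\setminus\{j\}$. Let $c^{(j)}$ be the minimum-norm least-squares solution. The correction is the part of the diagonal entry that this regression fails to predict:

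$$\tau_j=K_{jj}-\sum_{a\le m}c^{(j)}_aK_{ja}.$$

The certificate consists of an estimate and an error bar,

$$\widehat L(\alpha)=\frac1{|S|}\sum_{i\in S}\ell\big(f_\alpha(x_i)-\tau_i\alpha_i,\,y_i\big), \tag{6}$$

$$\Omega(\alpha)=\frac{C_0}{\sqrt{|S|}}\,\sigma_{r+1}\Big((K_{SS}-\operatorname{diag}\tau)(\operatorname{diag}s)^{-1}\Big)\,\big\|(s_j\alpha_j)_{j\in S}\big\|_{-r}. \tag{7}$$

Both are computed from $K$, $\alpha$, and the labels, by least squares and one singular value decomposition. Below, $\|\cdot\|_P$ is the $L^2$ norm under the input law, and $x,x'$ are independent inputs.

**Theorem 3** (One certificate is always valid and usually tight). *Fix $\epsilon\in(0,1/2)$ and $A\ge1$. There are $b,\lambda,M,n_0,T_0$, depending only on $\epsilon$ and $A$, for which the following statements hold for every distribution and kernel.*

*(i) For every admissible loss and every $n\ge n_0$, with probability at least $1-1/n$,*

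$$|\mathcal R(\alpha)-\widehat L(\alpha)|\le\epsilon+\Omega(\alpha)\qquad\text{for all }\alpha\in\mathbb R^n. \tag{8}$$

*(ii) Suppose $T\ge T_0$ is an integer and $\mathbb E\,k(x,x')^2\le2^{AT}$. All but at most $\epsilon T$ of the ranges $t=1,\dots,T$ have the following property. For every $n$ in the range and every deterministic nonempty set $\mathcal G$ of at most $e^{n/M}$ square-integrable functions, with probability at least $1-\epsilon$,*

$$\Omega(\alpha)\le M\Big(\min_{g\in\mathcal G}\|f_\alpha-g\|_P+n^{-A}\|\alpha\|\Big)\qquad\text{for all }\alpha\in\mathbb R^n. \tag{9}$$

If $\mathbb Ey^2<\infty$ and $\mathcal G$ contains only the regression function $f^*(x)=\mathbb E[y\mid x]$, the minimum in (9) is the root excess risk. The theorem covers more than accurate predictors, because $\mathcal G$ may depend on $P$ and is not supplied to the certificate. Any predictor with moderate coefficients that stays close to a fixed family of subexponential size also has its test loss identified.

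For a fixed distribution with $\mathbb Ek^2<\infty$, the moment condition holds for all large $T$. The distribution may also change with $T$, and its dimension never enters.

*Proof of validity.* Condition on the first $m$ pairs. Apply Theorem 1 to the remaining pairs, with kernel $k(x,x')/s(x')$, coefficients $s_j\alpha_j$, corrections $\tau_j/s_j$, and $\delta=1/n$. Let $V$ be spanned by the $m$ landmark functions $k(\cdot,x_a)$ and the label function $z\mapsto y$, which Corollary 4 will need. Choosing $b$ and then $n_0$ large gives $m+1\le r\le n/2\le|S|$ and makes the last term of (3) at most $\epsilon$. This proves (8). □

*Proof of tightness.* The population counterpart of $\rho_t$ is

$$\kappa_t(x)=4^{-At}+\operatorname{dist}_P^2\big(k(\cdot,x),\ \operatorname{span}\{k(\cdot,x_a):a\le m_t\}\big).$$

Call an input $x$ *regular in range $t$*, relative to the sequence $x_1,x_2,\dots$, if

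$$\rho_t(x)/M_1\le\bar\rho_{t-b-1}(x)\le M_1\kappa_{t+b+2}(x). \tag{10}$$

The left inequality will control the singular value in (7), and the right one will control the coefficients.

Let $p_t$ be the probability that an independent input is not regular. Lemma B.1 supplies $\lambda$ and $M_1$ with $\sum_{t=b+1}^Tp_t\le\epsilon^22^{-b-4}T$. Hence at most $\epsilon T/2$ ranges have $p_t>\epsilon2^{-b-3}$. Discard these, and also those with $2^t<n_0$. For large $T_0$, at most $\epsilon T$ ranges are discarded. Fix $n$ in a remaining range. We take $n_0$ large enough that $t>b$ and $e^{-m}\le\epsilon/2$.

Extend the inputs to an infinite independent sequence. Put $N=2n-m$ and $S'=\{n+1,\dots,N\}$, so that $|S'|=|S|$. Call $j\in S\cup S'$ regular if $x_j$ is regular relative to the sequence with $x_j$ deleted. This deletion leaves the landmarks unchanged, so the middle term of (10) is $s_j^2$. The expected number of irregular indices is at most $2np_t\le\epsilon m/2$. With probability at least $1-\epsilon/2$, there are at most $m$ of them.

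*Step 1: the singular value.* By the definition of $\tau$, the matrix $K_{SS}-\operatorname{diag}\tau$ is the sum of a fitted matrix of rank at most $m$ and a residual matrix with zero diagonal. Since $n<2^{t+1}$, the left inequality in (10) bounds the squared norm of each regular residual column by $M_1ns_j^2$.

Divide column $j$ by $s_j$ and remove the irregular columns, which is a change of rank at most $m$. The remaining residual matrix has squared Frobenius norm at most $M_1n^2$. Its $(m+1)$st singular value is therefore at most $n\sqrt{M_1/m}$. For large $b$ we have $r\ge3m$, so

$$\sigma_{r+1}\Big((K_{SS}-\operatorname{diag}\tau)(\operatorname{diag}s)^{-1}\Big)\le n\sqrt{M_1/m}. \tag{11}$$

*Step 2: recovering coefficients from the predictor.* For $j\le N$, put

$$\phi_j=\big(k(\cdot,x_j),\,n^{-A}e_j\big)\in L^2\oplus\mathbb R^N.$$

Let $\psi_j\ne0$ be the component of $\phi_j$ orthogonal to all the other $\phi_i$. Then

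$$\|\psi_j\|^2\ge n^{-2A}+\operatorname{dist}_P^2\big(k(\cdot,x_j),\ \operatorname{span}\{k(\cdot,x_i):i\le N,\ i\ne j\}\big).$$

Because $m_{t+b+2}=2^{t+2}\ge N$ and $4^{-A(t+b+2)}\le n^{-2A}$, the right inequality in (10) puts every regular index in

$$U=\{j\in S\cup S':s_j^2\le M_1\|\psi_j\|^2\}.$$

Define a linear map $\Psi$ into $\mathbb R^{S\cup S'}$ by $(\Psi\xi)_j=s_j\langle\psi_j,\xi\rangle/\|\psi_j\|^2$ for $j\in U$, and by zero otherwise. Its squared Hilbert–Schmidt norm is at most $2nM_1$. Truncating its singular value decomposition gives

$$\Psi=\Psi_0+\Psi_1,\qquad\operatorname{rank}\Psi_0\le m,\qquad\|\Psi_1\|_{\rm op}^2\le2nM_1/m.$$

Fix $\alpha\ne0$ and $g\in\mathcal G$. Put $\Delta=\|f_\alpha-g\|_P+n^{-A}\|\alpha\|>0$ and $\xi=\sum_{j\le n}\alpha_j\phi_j-(g,0)$, so that $\|\xi\|\le\Delta$. The vector $\beta=\Psi(\sum_{j\le n}\alpha_j\phi_j)$ has entries $s_j\alpha_j$ on $S\cap U$ and zero elsewhere. Moreover,

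$$\beta=q+\Psi_1\xi,\qquad q=\Psi(g,0)+\Psi_0\xi.$$

With $\theta=\sqrt{2nM_1}\,\Delta/m$, we have $\|\beta-q\|^2\le m\theta^2$. So $|\beta_j-q_j|>\theta$ for at most $m$ indices.

*Step 3: the ghost coefficients are zero.* Since $\beta$ vanishes on $S'$, the set $H=\{j:|q_j|>\theta\}$ contains at most $m$ ghost indices. We transfer this bound to $S$.

The construction of $U$, $\Psi$, and $\Psi_0$ does not distinguish $S$ from $S'$. We may therefore construct them first and then split the inputs in $S\cup S'$ at random. For all $\alpha$ and $g$, the vector $q/\theta$ lies in one of the subspaces

$$\operatorname{span}\{\Psi(g,0)\}+\operatorname{range}\Psi_0,\qquad g\in\mathcal G.$$

These have dimension at most $m+1$ and do not depend on the split. If $M\ge2^{b+1}$, there are at most $e^m$ of them. Apply Lemma A.1 with the intervals $[-1,1]$ and failure probability $e^{-m}\le\epsilon/2$. Simultaneously for all $\alpha$ and $g$, it gives

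$$|H\cap S|\le m+Cn\sqrt{b2^{-b}}.$$

Remove from $S$ the indices in $H$, the irregular indices, and those with $|\beta_j-q_j|>\theta$. For large $b$, this removes at most $3m+Cn\sqrt{b2^{-b}}\le r$ indices. Every remaining index has $|s_j\alpha_j|\le2\theta$. Hence

$$\big\|(s_j\alpha_j)_{j\in S}\big\|_{-r}\le2\theta\sqrt n=2\sqrt{2M_1}\,(n/m)\,\Delta. \tag{12}$$

Substituting (11) and (12) into (7) gives $\Omega(\alpha)\le4C_0M_1(n/m)^{3/2}\Delta$. Since $n/m\le2^{b+1}$ and $\Omega(0)=0$, this proves (9). □

## 4 SQUARED TEST RISK IS OBSERVABLE UP TO A CONSTANT FACTOR

A sample cannot exclude rare, enormous errors without some assumption, which is why the losses so far were bounded. For the squared test risk $\mathcal E(f)=\mathbb E(y-f(x))^2$, assume that $y$ and $k$ have finite second moments. Assume also that, for some $c_0\in(0,1]$,

$$\mathbb P\big\{|y-f(x)|\ge c_0\sqrt{\mathcal E(f)}\big\}\ge c_0 \tag{13}$$

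for every square-integrable linear combination $f$ of functions $k(\cdot,x')$. Linear regression with centered jointly Gaussian $(x,y)$ satisfies this small-ball condition with $c_0=1/2$, for every covariance, target, and noise level.

Fix $\epsilon<c_0^2/3$. For $u>0$, let $\widehat L_u$ be (6) with the loss $\min\{1,|\hat y-y|/u\}$, and define

$$\widehat u(\alpha)=\inf\{u>0:\widehat L_u(\alpha)+\Omega(\alpha)/u\le2\epsilon\}.$$

**Corollary 4** (A training statistic equivalent to test risk). *Assume (13). For every $n\ge n_0$, with probability at least $1-1/n$, all $\alpha$ satisfy the left inequality in*

$$\sqrt{\mathcal E(f_\alpha)}\ \le\ \widehat u(\alpha)\ \le\ \frac{2M+1}{\epsilon}\Big(\sqrt{\mathcal E(f_\alpha)}+n^{-A}\|\alpha\|\Big). \tag{14}$$

*In the ranges of Theorem 3(ii), both inequalities hold for all $\alpha$ with probability at least $1-\epsilon-1/n$.*

*Proof.* The offset space in the proof of (8) contains the label function. That proof, with the loss $\min\{1,|\hat y|\}$, therefore covers all the functions $(f_\alpha(x)-y)/u$ at once. Since $\Omega(\alpha/u)=\Omega(\alpha)/u$,

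$$\big|\mathbb E_{\rm test}\min\{1,|f_\alpha(x)-y|/u\}-\widehat L_u(\alpha)\big|\le\epsilon+\Omega(\alpha)/u\qquad\text{for all }\alpha,\ u>0.$$

If $u$ satisfies the condition defining $\widehat u$, the expectation is at most $3\epsilon<c_0^2$. If $u\le\sqrt{\mathcal E(f_\alpha)}$, it is at least $c_0^2$ by (13). This proves the left inequality.

The expectation is also at most $\sqrt{\mathcal E}/u$. Thus $\widehat L_u+\Omega/u\le\epsilon+(\sqrt{\mathcal E}+2\Omega)/u$, which gives $\widehat u\le(\sqrt{\mathcal E}+2\Omega)/\epsilon$. Apply (9) with $\mathcal G=\{f^*\}$ and use $\|f_\alpha-f^*\|_P^2\le\mathcal E(f_\alpha)$. □

**Overfitting and misfitting have the same source.** Neither $\tau$ nor $\Omega$ uses the labels, so we may apply (8) to the noiseless labels $f^*(x_i)$. Together with (9), and without (13), this gives

$$\frac1{|S|}\sum_{i\in S}\min\big\{1,\,|f_\alpha(x_i)-f^*(x_i)-\tau_i\alpha_i|\big\}\le\epsilon+(M+1)\big(\|f_\alpha-f^*\|_P+n^{-A}\|\alpha\|\big)$$

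for all $\alpha$, in the same ranges and with the same probability. An accurate predictor with moderate coefficients therefore outputs about $f^*(x_i)+\tau_i\alpha_i$ on most training inputs. Under benign overfitting the second term reproduces the label noise. Under benign misfitting it overshoots the labels.

**The spiked model has no exceptional sample sizes.** In the model of Anonymous (2026), there are $p$ signal spikes and $d_0$ standard Gaussian nuisance coordinates. The matrix $K$ is the sum of a matrix of rank at most $p$ and the nuisance Gram matrix $W$, and $\mathcal E(f_\alpha)\ge\alpha^\top W\alpha$.

With probability at least $1-2e^{-n/2}$, all singular values of the nuisance matrix lie within $2\sqrt n$ of $\sqrt{d_0}$ (Davidson & Szarek, 2001, Theorem II.13). For $n\le d_0/16$, this gives $\|W-d_0I\|_{\rm op}\le5\sqrt{nd_0}$ and $W\succeq d_0I/4$. Taking $r=p$ and $\tau_i=d_0$ in Theorem 1 yields

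$$\frac{\sigma_{p+1}(K-d_0I)\,\|\alpha\|_{-p}}{\sqrt n}\le5\sqrt{d_0}\,\|\alpha\|\le10\sqrt{\mathcal E(f_\alpha)}.$$

Use the clipped absolute loss, take $\delta=1/n$, and let $p/n\to0$. The test residual is a centered Gaussian, so $\mathcal R\to0$ exactly when $\mathcal E\to0$. The observable upper bound on $\mathcal R$ from (3) therefore tends to zero *if and only if* $\mathcal E\to0$, whatever the spike strengths. It certifies the SGD pass in that paper's family A and negative ridge in its family B, although both have diverging training loss.

## 5 BOTH QUALIFICATIONS ARE NECESSARY

Theorem 3 allows exceptional sample sizes and includes the term $n^{-A}\|\alpha\|$. No other certificate based on the Gram matrix, labels, and coefficients can dispense with either one.

**Proposition 5** (Accurate and inaccurate predictors can look identical). *Take $y=0$ and the clipped absolute loss. In each setting below, there are a bounded positive semidefinite kernel, an input law, and random coefficient vectors $\alpha^0,\alpha^1$ such that $(K,\alpha^0)$ and $(K,\alpha^1)$ have the same law, while*

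$$\mathcal E(f_{\alpha^0})\xrightarrow{\mathbb P}0,\qquad\mathbb P\{\mathcal R(\alpha^1)\ge0.01\}\to1.$$

*(a) The input law depends on $n$, and the coefficients belong to $\{0,1\}$.*

*(b) The input law is fixed, and $n=1024^t$ with $t\to\infty$.*

Any upper bound that is valid for $\alpha^1$ must then be at least $0.01$ for the accurate predictor $\alpha^0$, with asymptotically at least the same probability. Part (a) shows that exceptional sample sizes are needed even for bounded coefficients. Part (b) shows that without the coefficient term, a tenth of the ranges can be exceptional.

*Proof.* (a) Let $k(x,x')=\mathbf 1\{x=x'\}$ on $[0,1]$. Give $n$ atoms mass $1/(2n)$ each, and spread the remaining mass uniformly. The matrix $K$ records only which training inputs coincide. Call an index a singleton if its input occurs once.

Let $J^0$ be the set of indices whose inputs are not atoms. Almost surely, they are all singletons. Let $J^1$ be a uniformly random set of $|J^0|$ singletons. Permuting singleton indices preserves $K$, so exchangeability gives $(K,J^0)$ and $(K,J^1)$ the same law. Take $\alpha^i$ to be the indicator of $J^i$. Then $f_{\alpha^0}=0$ almost everywhere.

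Up to $o_{\mathbb P}(n)$, there are $n/2$ non-atomic singletons and $ne^{-1/2}/2$ atomic ones. So $J^1$ contains $n/(2+2\sqrt e)+o_{\mathbb P}(n)$ atomic singletons. This exceeds $0.18n$ with probability tending to one, and then $\mathcal R(\alpha^1)\ge0.09$.

(b) Let $x$ have independent coordinates $x[t]$, $t\ge1$, where $x[t]$ has the law in (a) with $1024^t$ atoms. Put

$$k(x,x')=\sum_{t\ge1}2^{-t^3}\mathbf 1\{x[t]=x'[t]\}.$$

At $n=1024^t$, form $J^0$ and $J^1$ from coordinate $t$. Draw an independent $\zeta\sim\mathcal N(0,I_n)$. Project it orthogonally onto the vectors that are supported on $J^i$ and sum to zero over the examples at each atom of each earlier coordinate. Call the result $\zeta^i$, and put $\alpha^i=2^{t^3}\zeta^i$. Equality of the two laws follows from (a) and the independence of the coordinates.

Earlier coordinates contribute zero to both predictors almost everywhere. When $\|\zeta\|\le2\sqrt n$, later coordinates contribute at most $4n2^{-3t^2}\to0$ everywhere. Coordinate $t$ contributes zero to $f_{\alpha^0}$ almost everywhere, so $\mathcal E(f_{\alpha^0})\to0$ in probability.

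There are at most $n/1023$ zero-sum constraints. With probability tending to one, $\zeta^1$ is therefore within squared distance $n/1000$ of the restriction of $\zeta$ to $J^1$, and at most $n/250$ entries move by more than $1/2$. Since $\mathbb P\{|\zeta_j|\ge1\}>0.31$, with probability tending to one at least $0.05n$ atomic singletons have $|\zeta^1_j|\ge1/2$. Their atoms have total mass at least $0.025$, so $\mathcal R(\alpha^1)\ge0.0125-o(1)$. □

## GUIDE TO THE PROOFS

The main text proves all of its statements from two remaining lemmas. Appendix A proves the sampling bound used in Theorems 1 and 3. Appendix B proves that (10) holds for most inputs in most ranges. No proof uses Appendix C.

## A A RANDOM SPLIT TREATS LOW-DIMENSIONAL PATTERNS EVENLY

**Lemma A.1** (Sampling bound). *Split $[N]$ uniformly at random into sets $S,S'$ of prescribed sizes, each at least $N/6$. Fix intervals $I_1,\dots,I_N$ and at most $\nu$ subspaces of $\mathbb R^N$, each of dimension at most $D$, where $1\le D\le N$. With probability at least $1-\delta$, for every $q$ in any of these subspaces, the set $H=\{i:q_i\notin I_i\}$ satisfies*

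$$\left|\frac{|H\cap S|}{|S|}-\frac{|H\cap S'|}{|S'|}\right|\le C\sqrt{\frac{D\log(eN/D)+\log(\nu/\delta)}N}.$$

*Proof.* On one subspace, $H$ is determined by the signs, in $\{-,0,+\}$, of at most $2N$ affine functions. Let $F(a,D)$ be the largest number of sign patterns of $a$ affine functions on $\mathbb R^D$. A new hyperplane splits each face that it crosses into three, so $F(a,D)\le F(a-1,D)+2F(a-1,D-1)$. By induction,

$$F(2N,D)\le\sum_{j\le D}2^j\binom{2N}j\le(4eN/D)^D.$$

For a fixed $H$, the inequality of Hoeffding (1963) for sampling without replacement puts each of the two fractions within $u$ of $|H|/N$, except with probability $2e^{-Nu^2/3}$. A union bound over the at most $\nu(4eN/D)^D$ sets proves the claim. □

## B MOST INPUTS ARE REGULAR IN MOST RANGES

Each inequality in (10) is governed by a monotone quantity whose logarithm can change by only $O(T)$ over $T$ ranges. Large changes must therefore be rare.

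**Lemma B.1** (Few ranges are irregular). *For every $b\ge1$, $A\ge1$, and $\eta>0$, there are $\lambda\ge4$ and $M_1>1$ with the following property. Let $x,x_1,x_2,\dots$ be independent inputs, let $T\ge b+2$, and suppose $\mathbb Ek^2\le2^{AT}$. Then the probabilities $p_t$ that (10) fails satisfy $\sum_{t=b+1}^Tp_t\le\eta T$.*

*Proof.* We omit the argument $x$. The sequence $\kappa_t$ is nonincreasing, and $\mathbb E\kappa_0=1+\mathbb Ek^2\le2^{AT+1}$. Condition on $x,x_1,\dots,x_{m_t}$ and insert the population projection coefficients into (5). There are at most $2^{t+1}$ rows, all independent of the conditioning variables. So the conditional mean of $\rho_t$ is at most $2\kappa_t$. In particular,

$$\mathbb E[\rho_t/\kappa_t]\le2,\qquad\mathbb E\bar\rho_t\le2^{AT+3}. \tag{B.1}$$

*The left inequality.* The sequence $F_t=\log(\lambda^t\bar\rho_t)$ is nondecreasing, and $F_0\ge0$. By (B.1) and Jensen's inequality, $\mathbb EF_T\le(\log\lambda+3A)T$. If the left inequality in (10) fails, then $F_t-F_{t-b-1}>\log M_1$. These increments sum to at most $(b+1)F_T$ over $b<t\le T$. The expected number of failures is therefore at most

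$$\frac{(b+1)(\log\lambda+3A)}{\log M_1}\,T.$$

*The right inequality.* Call $u\in\{1,\dots,2T\}$ *steep* if $\kappa_j>(\lambda/2)^{u-j}\kappa_u$ for some $0\le j<u$. Take the largest steep $u$ and a corresponding interval $(j,u]$. Repeat with the largest steep index not exceeding $j$. The resulting intervals are disjoint and cover all steep indices.

By monotonicity, their total length is at most $\log(\kappa_0/\kappa_{2T})/\log(\lambda/2)$. Since $\kappa_{2T}\ge4^{-2AT}$, Jensen's inequality bounds the expected number of steep indices by $5AT/\log(\lambda/2)$.

Now put $u=t+b+2\le2T$ and $t'=t-b-1$. If $u$ is not steep, then

$$\bar\rho_{t'}=\sum_{j\le t'}\lambda^{j-t'}\kappa_j\frac{\rho_j}{\kappa_j}\le\kappa_u\,(\lambda/2)^{2b+3}\sum_{j\le t'}2^{j-t'}\frac{\rho_j}{\kappa_j}.$$

The last sum has mean at most $4$ by (B.1). By Markov's inequality, the probability that $u$ is not steep and the right inequality fails is at most $4\lambda^{2b+3}/M_1$.

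Combining the three bounds gives

$$\frac1T\sum_{t=b+1}^Tp_t\le\frac{5A}{\log(\lambda/2)}+\frac{(b+1)(\log\lambda+3A)}{\log M_1}+\frac{4\lambda^{2b+3}}{M_1}.$$

Choose $\lambda$ to make the first term at most $\eta/3$, and then choose $M_1$ to do the same for the other two. □

In Theorem 3, both $2^b$ and $1/\eta$ can be polynomial in $1/\epsilon$. These choices give $\log M\le A\,\epsilon^{-O(1)}$.

## C RELATIONS TO EARLIER GENERALIZATION RESULTS

**Impossibility results.** Theorem 3 does not contradict the three negative results in Section 1. Nagarajan & Kolter (2019) study the uncorrected training loss. The bounds of Bartlett & Long (2021) do not read the Gram matrix. Gastpar et al. (2024) allow an algorithm to return any hypothesis, including one that encodes the truth outside the training span. Proposition 5(a) borrows from these last two works the idea of a support whose size is proportional to $n$.

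**Uniform convergence for overparameterized predictors.** Koehler et al. (2021) obtain sharp uniform bounds for Gaussian data, in terms of the predictor's norm and the population covariance. Negrea et al. (2020) compare a learned predictor with a distribution-dependent surrogate. The set $\mathcal G$ in (9) plays the role of such surrogates, but the certificate benefits from the best one without knowing it. Schölkopf et al. (1999) use observed Gram eigenvalues within the framework of Shawe-Taylor et al. (1998). That framework requires an observed complexity to persist on a ghost sample. Lemma 2 proves this persistence for the distance to diagonal plus low rank.

**Diagonal corrections.** Jaakkola & Haussler (1999) remove the whole term $K_{ii}\alpha_i$ to bound the leave-one-out error of particular kernel classifiers. Jacot et al. (2020) and Misiakiewicz & Saeed (2024) estimate the risk of kernel ridge regression from training data, under assumptions on the features. Those estimates are sharper for the estimators they cover, whereas (8) and (9) hold over the whole span.

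Koltchinskii & Giné (2000) delete the diagonal to approximate the spectra of square-integrable kernels. Mei et al. (2022) and Barzilai & Shamir (2024) use a nearly diagonal tail to analyze kernel regression. Bartlett et al. (2021) describe the resulting interpolators as a simple component plus a spiky one. Section 4 derives that description of the training predictions from accuracy itself.

**Tools.** The construction in Lemma 2 uses the method of conditional probabilities (Erdős & Selfridge, 1973). Discarding the largest coefficients follows sample compression (Littlestone & Warmuth, 1986), and landmarks come from the Nyström method (Williams & Seeger, 2001). The Hilbert–Schmidt bound on $\Psi$ is a weighted form of the negative second moment identity (Tao & Vu, 2010). The count of steep indices is the discrete form of F. Riesz's rising-sun argument.
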